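# An Unstable Minimizer Can Attract Almost Every Initialization: The Polyak Stepsize with an Underestimated Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Polyak stepsize uses a strict lower bound in place of the optimal value, the minimizer of a smooth and strongly convex function repels the iterates. Orabona and D'Orazio proved that, on one-dimensional quadratics, the initializations that still converge have measure zero. We determine how far this negative result extends for the deterministic, unclipped method in exact arithmetic. It holds for every nonconstant real-analytic convex function with a minimizer. For a strongly convex function, it holds for all but countably many lower bounds. In every dimension $d\ge2$, each countable set of exceptions occurs, for a $C^2$ function with condition number arbitrarily close to one. Our main result shows that the conclusion can be reversed altogether. *For every $d\ge 2$, there are a strongly convex $C^\infty$ function with Lipschitz gradient and an incorrect lower bound for which almost every initialization reaches the exact minimizer in finitely many steps.* No smooth and strongly convex function achieves this from every initialization.

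## 1 Introduction

A common way to show that an iterative method avoids a point is to show that the point is unstable. One then expects a randomly initialized trajectory to miss it. However, instability is a local property, and it does not stop the method from jumping onto the point from far away. Excluding such jumps takes a global argument.

This issue arises for the stepsize of Polyak [1]. Let $f$ be convex with minimum $f^\star$, and suppose that we only know the lower bound $f^\star-\Delta$, where $\Delta>0$. With $h=f-f^\star+\Delta$, the update is

$$x_{t+1}=T(x_t):=x_t-\frac{h(x_t)}{\|g_t\|^2}\,g_t,\qquad g_t\in\partial f(x_t),\tag{1}$$

and $T$ leaves the minimizers fixed. In the framework of Orabona and D'Orazio [2], this is gradient descent on the surrogate $\frac12h^2$, whose minimum is positive.

They prove that the minimizer is unstable when $h$ is self-bounded and has quadratic growth [2, Proposition 1]. For $f(x)=x^2/2$ on the real line, they deduce that the convergent initializations have measure zero [2, Proposition 3]. They also remark that the deduction carries over to any function for which $T$ has the Lusin $(N^{-1})$ property, meaning that preimages of null sets are null. This leaves a basic question: *Does an underestimated optimal value always prevent convergence from a random initialization?*

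Functions with affine pieces give trivial counterexamples, because in one dimension $T$ is constant on such a piece. The question is therefore about functions with curvature.

**Contributions.** We show that the answer depends on the dimension and the regularity of $f$.

- Almost every initialization fails for every $\Delta$ if $f$ is real-analytic and nonconstant, or if $f$ is strongly convex and $d=1$. For any strongly convex $f$, almost every initialization fails for all but countably many $\Delta$ (Theorem 1).
- "Countably many" is optimal. For $d\ge2$, every countable subset of $(0,\infty)$ is exactly the exceptional set of a $C^2$ function whose Hessian is as close to the identity as we wish (Theorem 2).
- For $d\ge2$, there are a smooth, strongly convex $C^\infty$ function and a $\Delta>0$ for which (1) terminates at the minimizer from an open set of *full measure* (Theorem 3).
- Full measure cannot be improved to the whole space. For every smooth and strongly convex function, the failing initializations meet every path to infinity (Theorem 4).

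## 2 Related Work

Polyak [1] already considered underestimated optimal values, and showed that the best iterate reaches a neighbourhood of the minimum. Hazan and Kakade [3] recover convergence by restarting with updated lower bounds. For the exact optimal value, He et al. [4] prove that the known rates are tight. We study convergence of the iterates under one fixed, incorrect value. The only earlier measure-theoretic statement on this question that we know is [2, Proposition 3].

**Subgradient projectors.** The map $T$ is the subgradient projector of $h$, whose zero sublevel set is empty here. Bauschke et al. [5] study these operators systematically. They express the step through $\nabla\log h$, an identity that we use in Theorem 1. They also recall that $h(x)=x^2+1$ gives the classical chaotic Newton iteration. We use its cotangent parametrization, as does [2].

**Avoidance of unstable points.** Pulling back null sets is the global step in the saddle avoidance theorem of Lee et al. [6]. Muşat and Boumal [7, 8] work with the Lusin property, and show that the gradient descent map has it for almost every stepsize. The first part of Theorem 1 adapts their idea, with $\Delta$ as the parameter. Our main results concern the parameters that such arguments leave out.

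**Counterexamples.** Milnor's notion of attractor [9] allows an unstable set to have a basin of positive measure, and general maps with this behaviour are easy to build. The difficulty here is that all $d$ components of $T$ come from one strongly convex function, which forces $DT\neq0$. Bolte and Pauwels [10] construct smooth convex counterexamples to the convergence of several other methods.

## 3 Definitions and Notation

Norms are Euclidean for vectors and spectral for matrices. A function is *smooth* if its gradient is Lipschitz, and we write $C^k$ for differentiability classes. A set is *null* if it has Lebesgue measure zero. Countable sets may be finite or empty.

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer. If $f$ is not differentiable, (1) uses an arbitrary fixed selection $g(x)\in\partial f(x)$.

**Definition 1.** The set of *good initializations* $\mathcal G_\Delta$ consists of the points $x_1$ from which (1) converges. The *exceptional set* of $f$ is

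$$\mathcal D(f)=\{\Delta>0:\ \mathcal G_\Delta\text{ is not null}\}.$$

We use Alexandrov's theorem in the following form [11, Theorem 14.25]. At almost every $x$, the function $f$ is differentiable and there is a symmetric matrix $\nabla^2f(x)$ such that $g(x+w)=\nabla f(x)+\nabla^2f(x)w+o(\|w\|)$ for every selection $g$. At such a point, if it is not a minimizer, set

$$\eta=\frac{h}{\|\nabla h\|^2},\qquad u=\frac{\nabla h}{\|\nabla h\|},\qquad A=\eta\nabla^2h-(I-uu^\top).$$

Differentiating (1) gives

$$DT=-(I-2uu^\top)A,\qquad\text{so}\qquad |\det DT|=|\det A|.\tag{2}$$

Note that $A\succ0$ implies $\nabla^2h\succ0$. We write $T_h$ and $A_h$ when the function needs to be specified.

## 4 Almost Every Initialization Fails, with Countably Many Exceptions

We first observe that the method can converge only by terminating. This needs no curvature assumption.

**Lemma 1.** *Let $\Delta>0$. The sequence (1) converges if and only if some iterate is a minimizer.*

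*Proof.* Minimizers are fixed points. Conversely, the subgradients along a convergent sequence are bounded by some $G$. If no iterate is a minimizer, every step has length $h(x_t)/\|g_t\|\ge\Delta/G$, a contradiction. ∎

The next lemma is a standard sufficient condition for the Lusin property.

**Lemma 2.** *Let $X$ be the set where $T$ is differentiable with invertible derivative. Then $X\cap T^{-1}(Z)$ is null for every null set $Z$. In particular, if $\operatorname{argmin}f$ is null and $\det A\neq0$ almost everywhere, then $\mathcal G_\Delta$ is null.*

*Proof.* The set $X$ is covered by the sets

$$X_k=\{x:\ \|T(x')-T(x)\|\ge\|x'-x\|/k\ \text{ whenever }\|x'-x\|\le1/k\},\qquad k\geq 1.$$

Split $X_k$ into countably many pieces of diameter at most $1/k$. On each piece, $T$ is injective with a Lipschitz inverse, and Lipschitz maps preserve null sets. This proves the first claim. The second follows by induction, because Lemma 1 gives $\mathcal G_\Delta=\bigcup_kT^{-k}(\operatorname{argmin}f)$. ∎

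**Theorem 1 (Non-convergence).** *Let $f:\mathbb R^d\to\mathbb R$ be convex with a minimizer.*

- *If $f$ is strongly convex, then $\mathcal D(f)$ is countable. If also $d=1$, it is empty.*
- *If $f$ is real-analytic and nonconstant, then $\mathcal D(f)$ is empty.*

*Proof.* Let $f$ be strongly convex, and fix a point where $A$ is defined. The polynomial $s\mapsto\det(I-uu^\top-s\nabla^2f)$ has degree at most $d$. It vanishes at $0$, where its derivative is $-u^\top\nabla^2f\,u\ne0$. Hence it has at most $d-1$ positive roots.

Since $\eta$ is strictly increasing in $\Delta$, each point belongs to at most $d-1$ of the measurable sets $\Sigma_\Delta=\{\det A=0\}$. Their standard Gaussian measures therefore sum to at most $d-1$. So only countably many of them are non-null, and none is if $d=1$. Lemma 2 gives the first claim.

Now let $f$ be analytic. If $\operatorname{argmin}f$ contains a segment, it contains the whole line through it, and convexity makes $f$ invariant in that direction. Factoring out these directions, we may assume that $0$ is the only minimizer. If $d=1$, then $A=\eta f''$ is nonzero almost everywhere, and Lemma 2 applies.

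Let $d\ge2$. For every sufficiently large $\|y\|$, the maximum of $\|x-y\|/h(x)$ over the closed unit ball is attained in its interior. There,

$$\frac{x-y}{\|x-y\|^2}=\frac{\nabla h(x)}{h(x)},$$

which implies $x\ne0$ and $T(x)=y$. Thus the image of $T$ has positive measure, and Sard's theorem shows that $\det A\not\equiv0$. As $\det A$ is analytic on the connected set $\mathbb R^d\setminus\{0\}$, its zeros form a null set. Apply Lemma 2. ∎

This extends [2, Proposition 3] to least squares and $\ell_2$-regularized logistic regression, in every dimension and for every strict lower bound.

## 5 Every Countable Set of Exceptions Occurs

One might suspect that the exceptional values in Theorem 1 come from the proof. In fact, countability is the only restriction on them.

**Theorem 2 (Prescribed exceptions).** *Let $d\ge2$, let $0<\epsilon<1$, and let $D\subset(0,\infty)$ be countable. There is $f\in C^2(\mathbb R^d)$ with $\|\nabla^2f-I\|\le\epsilon$ everywhere such that*

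- *$\mathcal G_\Delta$ has nonempty interior for every $\Delta\in D$;*
- *$\mathcal G_\Delta$ is null for every other $\Delta>0$.*

*If $D$ is finite, $f$ can be taken in $C^\infty$.*

For example, a single function can give a positive probability of convergence from a Gaussian initialization exactly when $\Delta$ is rational.

The proof is in Appendix A. Strong convexity prevents one step from collapsing an open set to a point. For $d\geq2$, however, it allows one step to collapse an open set into a *sphere*. If the function is radial along the rest of the trajectory, and the radius is chosen correctly, a later step collapses that sphere to the minimizer.

## 6 Convergence to an Unstable Minimizer from Almost Every Initialization

The open sets produced in Theorem 2 are small. We now show that the probability of convergence can be one.

**Theorem 3 (Almost sure termination).** *For every $d\ge2$ and $\Delta>0$, there is a smooth and strongly convex $f\in C^\infty(\mathbb R^d)$ with the following property. From every $x_1$ in an open set whose complement is null, the iteration (1) reaches the minimizer in finitely many steps.*

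This function satisfies the assumptions of [2, Proposition 1]. So every step taken from a small punctured neighbourhood of the minimizer moves away from it.

The construction rests on an identity for sums of two distances, whose level sets are the classical Cartesian ovals.

**Lemma 3 (Landing on a sphere).** *Let $e$ be a unit vector, let $0\le\lambda<1$, and define*

$$k_\lambda(x)=\|x-4\lambda e\|+\|\lambda x-4e\|.$$

*Wherever $k_\lambda$ is differentiable with nonzero gradient, $\|T_{k_\lambda}(x)\|=4$. If $\lambda>0$, then $\nabla^2k_\lambda\succ0$ off the axis $\mathbb Re$.*

*Proof.* For $\lambda=0$, the step lands at $-4x/\|x\|$. Otherwise, put $p=4\lambda e$, $p'=4e/\lambda$, $a=\|x-p\|$ and $a'=\|x-p'\|$. Let $n,n'$ be the unit vectors along $x-p$ and $x-p'$. Then $k_\lambda=a+\lambda a'$ has gradient $g=n+\lambda n'$, and

$$2\langle n,g\rangle=\|g\|^2+1-\lambda^2,\qquad 2\lambda\langle n',g\rangle=\|g\|^2-1+\lambda^2.$$

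For $y=x-\eta g$, the relation $\eta\|g\|^2=a+\lambda a'$ gives

$$\|y-p\|^2=\lambda\big(\eta(\lambda a+a')-aa'\big)=\lambda^2\|y-p'\|^2.$$

Since $\|y-p\|^2-\lambda^2\|y-p'\|^2=(1-\lambda^2)(\|y\|^2-16)$, the first claim follows. The Hessians of the two summands are positive semidefinite with kernels $\mathbb Rn$ and $\mathbb Rn'$, and these differ off the axis. ∎

The proof of Theorem 3 is in Appendix B. We start from a radial function whose step maps the sphere of radius $4$ to the origin. Near the unit sphere we replace it by $k_\lambda$, which creates a trap. Strong convexity forces us to leave a leak in the trap along the axis. We then arrange that a wide shell is mapped into the trap, apart from a thin tube on which the map expands volume strongly. A weighted volume estimate shows that the trajectories that escape forever form a null set.

**Remark 1.** The incorrect value is essential in this example. With $\Delta=0$, strict convexity gives $f(T(x))>f^\star$ for every non-optimal $x$, so the method never terminates from such a point (cf. [5, Section 9]). With the value of $\Delta$ in Theorem 3, it terminates almost surely. By Theorem 1, for all but countably many other positive values, it almost surely fails to converge.

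The null set in Theorem 3 cannot be removed, and it cannot be lower-dimensional than a hypersurface.

**Theorem 4 (Some initializations always fail).** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $\Delta>0$. Every continuous path $\pi:[0,1)\to\mathbb R^d$ with $\|\pi(t)\|\to\infty$ as $t\to1$ meets $\mathbb R^d\setminus\mathcal G_\Delta$. In particular, this set is nonempty and has Hausdorff dimension at least $d-1$.*

*Proof.* For $x\ne x^\star$, the linearization of $h$ at $x$ vanishes at $T(x)$. Strong convexity and $\|\nabla h\|^2\le2Lh$ give

$$h(T(x))\ge\frac\mu2\frac{h(x)^2}{\|\nabla h(x)\|^2}\ge\frac{\mu}{4L}h(x).\tag{3}$$

Moreover, $\|T(x)\|\to\infty$ as $x\to x^\star$. So we obtain a continuous map $\hat T$ of $\mathbb R^d\cup\{\infty\}$ by setting $\hat T(x^\star)=\hat T(\infty)=\infty$, and $\hat T=T$ elsewhere. The sets $Z_n=\hat T^{-n}(\infty)$ are increasing and forward invariant, and their union is $\mathcal G_\Delta\cup\{\infty\}$. By (3), each $Z_n\setminus\{\infty\}$ is bounded.

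Set $\pi(1)=\infty$, and suppose that the path lies in $\bigcup_nZ_n$. Call a closed interval *active* if, for some $k$, the map $\hat T^k\circ\pi$ takes both finite and infinite values on it. The interval $[0,1]$ is active. We claim that, for every $n$, each active interval contains an active subinterval on which $\pi$ avoids $Z_n$.

Indeed, it contains a half-open interval on which $\hat T^k\circ\pi$ is finite and tends to $\infty$ at the open end. After shortening this interval, $\hat T^k\circ\pi$ avoids $Z_n$ on it, and hence so does $\pi$. Pick $t_1$ in it, and $m$ with $\pi(t_1)\in Z_m$. For $t_2$ close enough to the open end, $\pi(t_2)\notin Z_m$. The interval between $t_1$ and $t_2$ is the required one.

Applying the claim for $n=1,2,\dots$ gives nested compact intervals. At a common point, $\pi$ avoids every $Z_n$, a contradiction. Finally, the failing set meets every line, so its orthogonal projection onto a hyperplane is surjective. This gives the dimension bound. ∎

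## 7 Discussion and Limitations

Instability of the minimizer does not by itself imply that the Polyak stepsize fails from a random initialization. The implication holds for analytic functions, and it can fail with probability one for smooth and strongly convex $C^\infty$ functions. So the Lusin hypothesis in [2] cannot be dropped, and it does not follow from any bound $\kappa>1$ on the condition number.

Our examples use exact arithmetic and exact values of $\Delta$. They limit what can be proved about the method, while Theorem 1 confirms that failure is the typical behaviour. We do not treat clipped or stochastic stepsizes.

The condition number in Theorem 3 is large, and we have not estimated it. We do not know whether almost sure termination is possible with condition number close to one, or for infinitely many values of $\Delta$ on one function.

## A Proof of Theorem 2

Let $q(x)=\|x\|^2/2$. By a *cutoff for a ball* we mean a radial $C^\infty$ function that is $1$ on the concentric ball of half the radius, $0$ outside the ball, and real-analytic on the open annulus between them.

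**Spheres that reach the origin.** Fix $\Delta$ and put $R=\sqrt{2\Delta}$. For any unit vector $n$, the step for $q+\Delta$ maps $R\cot(\alpha)n\neq0$ to $R\cot(2\alpha)n$. For $m\ge2$, the sphere of radius

$$\rho_m=R\tan(\pi/2^m)=R\cot(\pi/2-\pi/2^m)$$

therefore reaches the origin in $m-1$ steps. Note that $\rho_m\to0$.

**One value of $\Delta$.** Take orthogonal unit vectors $u,n$ and a small ball $B$ centred at $Ru$, with cutoff $\chi$. Put $p=\rho_mn$ and

$$f_1=q+\chi\cdot\big(q(\cdot-p)-q\big).$$

For large $m$, the difference $f_1-q$ is arbitrarily small in $C^2$, and $f_1=q(\cdot-p)$ near $x_0=p+Ru$. For $h_1=f_1+\Delta$, at $x_0$ we have

$$\eta=1,\qquad T(x_0)=p,\qquad DT(x_0)=uu^\top.$$

Since $p\perp u$, the point $x_0$ is a critical point of $\|T\|^2$.

Consider the analytic first-order equation

$$\Phi(x,k,\nabla k):=\Big\|x-\frac{k\nabla k}{\|\nabla k\|^2}\Big\|^2-\rho_m^2=0.$$

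The value and gradient of $h_1$ satisfy it at $x_0$. There, the derivative of $\Phi$ in its last argument is $-2p$. So the hyperplane $x_0+n^\perp$ is noncharacteristic. The Cauchy–Kovalevskaya theorem gives a local analytic solution $k$ that equals $h_1$ on this hyperplane and has $\nabla k(x_0)=\nabla h_1(x_0)$.

The two Hessians at $x_0$ agree as bilinear forms on $n^\perp$. Both $\Phi(x,k,\nabla k)$ and $\Phi(x,h_1,\nabla h_1)$ have zero gradient at $x_0$, and subtracting gives $(\nabla^2k-\nabla^2h_1)(x_0)\,n=0$. Hence the Hessians agree, and $k-h_1=O(\|x-x_0\|^3)$.

Let $\chi'$ be a cutoff for a ball of radius $\sigma$ around $x_0$, contained in the region where $\chi=1$. The function

$$f_2=f_1+\chi'\cdot(k-h_1)$$

differs from $f_1$ by $O(\sigma)$ in $C^2$. Thus $\varphi=f_2-q$ is a $C^\infty$ function supported in $\overline B$, with arbitrarily small $C^2$ norm. The step for $q+\varphi+\Delta$ maps a neighbourhood of $x_0$ to points near $p$ of norm exactly $\rho_m$.

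**All values in $D$.** Enumerate $D=\{\Delta_j\}_{j\ge1}$, and set

$$u_j=\cos(2^{-j})e_1+\sin(2^{-j})e_2,\qquad n_j=-\sin(2^{-j})e_1+\cos(2^{-j})e_2.$$

Choose the balls $B_j$ with closures in pairwise disjoint open cones, all contained in $\{\langle x,e_1\rangle>|\langle x,e_2\rangle|\}$. Carry out the construction with $\|\varphi_j\|_{C^2}\le\epsilon2^{-j}$, and put $f=q+\sum_j\varphi_j$. This function has the stated regularity and Hessian bound, and its minimum is $f(0)=0$.

On the open double cone $\{|\langle x,e_2\rangle|>|\langle x,e_1\rangle|\}$ we have $f=q$. For $\Delta=\Delta_j$, an open set is mapped into this cone, onto one of the spheres above. The subsequent iterates stay on a line through the origin and reach the origin.

**The remaining values.** Let $\Delta\notin D$. By Lemma 2, it suffices to show that $\det A\ne0$ almost everywhere. Up to countably many spheres, there are three kinds of region.

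1. Where $f$ agrees to second order with $q$ or a translate of it, $\det A=\eta(\eta-1)^{d-1}$. Here $\eta=\frac12+\Delta/r^2$, and $r$ is the distance to the centre of the quadratic. This expression vanishes only on a sphere, and its Taylor series is nonzero at every point.
2. On each cutoff annulus, which is connected, $\det A$ is analytic. At the outer boundary it has the same Taylor series as in the first case, so it is not identically zero.
3. On each innermost ball, $\det A$ is analytic. At the centre, $\nabla^2f=I$ and $\eta=(\Delta_j+\Delta)/(2\Delta_j)\ne1$, so it is again not identically zero.

The zeros are null in every case. ∎

## B Proof of Theorem 3

We construct a positive function $h$ minimized at the origin. Since $T$ does not change when $h$ is multiplied by a positive constant, we can then arrange $h(0)=\Delta$ and take $f=h-\Delta$.

Fix a unit vector $e$, and write

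$$r=\|x\|,\qquad\theta=x/r,\qquad P=I-\theta\theta^\top,\qquad\Pi=I-ee^\top.$$

We use the measure $d\nu=r^{1-d}dx=dr\,d\theta$. By (2), the Jacobian of $T$ with respect to $\nu$ is

$$J(x)=|\det A(x)|\,\big(r/\|T(x)\|\big)^{d-1}.$$

For a radial function $H(r)$ with $H'>0$, put $N=r-H/H'$. Then

$$T(x)=N(r)\theta,\qquad A=N'\theta\theta^\top-\frac NrP,\qquad J=|N'|,\qquad H''=\frac{HN'}{(r-N)^2}.\tag{4}$$

We also use the weights

$$\omega_p(t)=\frac1{|t|\,\big(3+\big|\log|t|\big|\big)^p},\qquad p\in\{3/2,\,2\}.$$

They are integrable on $\mathbb R$ and decreasing in $|t|$. Doubling the argument changes them by a bounded factor.

There are three small parameters, chosen in the order $\delta,\tau,\varepsilon$. The constants $c,C$ and those in $O(\cdot)$ may depend on $d$, but on none of these parameters. A subscript $\delta$ allows dependence on $\delta$.

### B.1 The trap

Let $E(t)=e^{-1/t}$ for $t>0$, and $E(t)=0$ otherwise. Fix a $C^\infty$ function $\beta:\mathbb R\times e^\perp\to[0,1]$ such that $\|\nabla\beta\|\le1/10$, $\beta(t,0)=1$ for $|t|\le1$, and $\beta(t,z)=0$ whenever $|t|\ge20$ or $\|z\|\ge20$. With $s=r-1$, define

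$$m_\pm=\pm s-\tau+2\tau\beta(s/\tau,\Pi x/\tau),\qquad m=\max(m_+,m_-),\qquad G=E(m_+)+E(m_-).$$

The *trap* is the set $F=\{m\le0\}$. It avoids the axis $\mathbb Re$ and has null boundary. Moreover,

$$\{|r-1|\le\tau,\ \|\Pi x\|\ge20\tau\}\subset F\subset\{|r-1|\le\tau\}.\tag{5}$$

Let $H_0(r)=r+4+E(|r-1|)$.

**Lemma 4.** *There is $s_0\in(0,1/10]$ such that, for all sufficiently small $\tau$, there is a positive $C^\infty$ function $h$ on $U=\{|r-1|\le s_0\}$ with the following properties.*

1. *It equals $H_0(r)$ near $\partial U$. On $U$, we have $\nabla^2h\succ0$ and $3<\|T\|<5$.*
2. *On $F$, we have $A\succeq0$ and $\|T\|=4$.*
3. *On $U\setminus F$, we have $A\succ0$ and $1/J\le C\,\omega_2(\|T\|-4)$.*

*Proof.* On $\{1/2\le r\le3/2\}$, the matrix $A_{k_\lambda}$ tends uniformly to $(4/r)P$ as $\lambda\to0$. It is singular by Lemma 3. So for all small $\lambda$ it has a unit null vector $v$ with $\langle v,\theta\rangle\ge0.9$, and $A_{k_\lambda}\succeq2(I-vv^\top)$. The estimates below are uniform over these $\lambda$.

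Consider $k_\lambda+G$ on $U$, with $20\tau<s_0/2$, so that $m\le2s_0$. On $F$, all derivatives of $G$ vanish. Thus Lemma 3 gives the claims on $F$ for any small $\lambda>0$.

At a point with $m>0$, put $Q=E(m)/m^4$. We have $\|\nabla m_\pm\mp\theta\|\le0.3$, and hence $|\langle\nabla m_\pm,v\rangle|\ge1/2$. Also $\|\nabla^2m_\pm\|\le C/m$. Indeed, these Hessians are $O(1/\tau)$ on the support of the term containing $\beta$, where $m\le21\tau$, and they are $O(1)$ elsewhere.

On $(0,1/5]$, the functions $E$, $E'=E/t^2$ and $E''=(1-2t)E/t^4$ are positive and increasing. Therefore

$$|G|+\|\nabla G\|\le Cm^2Q,\qquad\nabla^2G=\sum_\pm E''(m_\pm)\nabla m_\pm\nabla m_\pm^\top+O(mQ).$$

Adding $G$ changes $\eta$, $u$ and $T$ by $O(m^2Q)$. If $n$ is the gradient of a function $m_\pm$ that attains the maximum, it follows that

$$A_{k_\lambda+G}\succeq2(I-vv^\top)+cQ\,nn^\top-CmQ\,I.$$

Every vector $w$ satisfies $\langle v,w\rangle^2\le C\big(\langle n,w\rangle^2+\|(I-vv^\top)w\|^2\big)$, and $Q$ is bounded. Taking $s_0$ small absorbs the last term, and we obtain

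$$A_{k_\lambda+G}\succeq c\big(I-vv^\top+Q\,vv^\top\big).$$

Consequently,

$$J\ge cQ,\qquad\big|\|T\|-4\big|\le Cm^2Q=Ce^{-1/m}/m^2.$$

Since $|\log(Cm^2Q)|=O(1/m)$ and $\omega_2$ is decreasing,

$$\omega_2(\|T\|-4)\ge\omega_2(Cm^2Q)\ge c/Q.$$

This proves the third property for $k_\lambda+G$. We fix $s_0$ so small that $\|T\|$ is within $1/2$ of $4$ on $U$, both for this function and for $H_0$.

Finally, take a $C^\infty$ function $\zeta(s)$ equal to $1$ for $|s|\le s_0/2$ and supported in $(-s_0,s_0)$. Set

$$h=H_0+\zeta\cdot(k_\lambda+G-H_0).$$

For $s_0/2\le|s|\le s_0$, we have $G=E(|s|-\tau)$, so $h-H_0=O(\lambda+\tau)$ in $C^2$. On this region $A_{H_0}\succeq cI$ by (4). Fixing a small $\lambda>0$ gives $A_h\succeq cI$ and $3<\|T\|<5$ there, for all small $\tau$. The three properties follow. ∎

### B.2 The radial profile

Let $0<\delta\le1/4$ and $r_\tau=3/2-\tau/40$. Choose a $C^\infty$ function $N:(0,\infty)\to\mathbb R$ with $N'>0$ except at $r=1$, and with the following values.

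| Range of $r$ | $N(r)$ |
|---|---|
| near $0$ | $(r^2-1)/(2r)$ |
| $[1-s_0,\,1+s_0]$ | $r-H_0/H_0'$ |
| $[1.3,\,r_\tau]$ | $10r-16$ |
| $[r_\tau,\,4-\delta]$ | rises from $-1-\tau/4$ to $-1$, with $N'\ge\tau/20$ |
| $[4-\delta,\,4+2\delta]$ | $(r-4)/\delta$ |
| $[5,\infty)$ | $r/2$ |

The prescribed values are in increasing order, so the gaps can be filled. The fourth row is feasible because its interval has length less than $3$. We choose $N$ on $(0,1.3]$ independently of all three parameters, and on $[4+2\delta,5]$ depending only on $\delta$.

Since $N(r)<r$, we can define

$$H(r)=5\exp\int_1^r\frac{d\rho}{\rho-N(\rho)}.$$

Then $H=H_0$ on $[1-s_0,1+s_0]$. It is a multiple of $1+r^2$ near $0$, and a multiple of $r^2$ for $r\ge5$. By (4), $H(\|x\|)$ has positive definite Hessian except at $r=1$. On $[1,4]$, the functions $H$, $H'$ and $\eta_0=H/(H')^2$ lie between two positive absolute constants.

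We replace $H$ on $U$ by the function of Lemma 4. We also name three shells:

$$\mathcal L=\{1.3<r<r_\tau\},\qquad\mathcal P=\{r_\tau\le r\le4-\delta\},\qquad\mathcal B=\{4-\delta<r\le4+2\delta\}.$$

The radial step sends $\mathcal P$ to within $\tau/4$ of the unit sphere. By (5), the image misses the trap only near the axis.

### B.3 Steering away from the axis

Fix a $C^\infty$ function $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $y\in e^\perp$ and $0<\varepsilon\le1$, let

$$\Psi(y)=\Lambda\,\chi(\|y\|/Y)\sqrt{\varepsilon^2+\|y\|^2}.$$

We extend its Hessian by zero in the direction $e$. Let $\gamma>0$ be a small constant depending only on $d$, specified below. We choose first $\Lambda$ and then $Y\ge1$ so large that

$$\nabla^2\Psi\succeq-\gamma\Pi,\qquad\|ay+\eta_0\nabla\Psi(y)\|\ge40\quad\text{for }a\ge1,\ \|y\|\ge\varepsilon,\ r\in[1,4].\tag{6}$$

This can be done uniformly in $\varepsilon$. For $\|y\|\le Y$, the function $\Psi$ is convex and its gradient points along $y$, with norm at least $\Lambda/\sqrt2$ when $\|y\|\ge\varepsilon$. For $\|y\|\ge Y$, its gradient is $O(\Lambda)$ and its Hessian is $O(\Lambda/Y)$. Once $\Lambda$ and $Y$ are fixed, $\Psi$ and $\nabla\Psi$ are bounded uniformly in $\varepsilon$.

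Let $b(r)\in[0,1]$ be a $C^\infty$ function, depending only on $\delta$, that equals $1$ on $[1.4,4-\delta]$ and is supported in $(1.3,4-\delta/2)$. Our last modification is

$$h(x)=H(r)+b(r)\psi(x)\quad\text{for }r>1.3,\qquad\psi(x)=r\tau^2\Psi(y),\qquad y=\Pi\theta/\tau.$$

**Lemma 5.** *If $\tau$ is sufficiently small in terms of $\delta$, the following hold for every $\varepsilon\in(0,1]$.*

1. *On $\{1.3\le r\le4-\delta/2\}$, we have $A\succ0$, $J\ge N'/2$, and $T=N\theta+O_\delta(\tau)$.*
2. *Every $x\in\mathcal P$ satisfies $\big|\|T(x)\|-1\big|\le\tau$. Moreover, either $T(x)\in F$ or $J(x)\ge c\tau/\varepsilon$.*

*Proof.* Direct differentiation gives

$$\nabla\psi=\tau\nabla\Psi+\tau^2\big(\Psi-\langle y,\nabla\Psi\rangle\big)\theta,\qquad\nabla^2\psi=\frac1rP\nabla^2\Psi P+\frac{\tau^2}r\big(\Psi-\langle y,\nabla\Psi\rangle\big)P.\tag{7}$$

Hence $\eta=\eta_0(1+O_\delta(\tau))$, $u=\theta+O_\delta(\tau)$, and $T=N\theta+O_\delta(\tau)$.

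Let $A_0$ be the radial matrix in (4). On the region considered,

$$A_0\succeq\frac\tau{20}\theta\theta^\top+\frac18P.$$

We compare each change in $A$ with $A_0$. Since $u$ and $\theta$ are unit vectors, every $w$ satisfies

$$\big|\langle u,w\rangle^2-\langle\theta,w\rangle^2\big|\le C_\delta\big(\tau|\langle\theta,w\rangle|\,\|Pw\|+\tau^2\|w\|^2\big)\le C_\delta\sqrt\tau\;w^\top A_0w.$$

The radial Hessian is $(A_0+P)/\eta_0$. So replacing $\eta_0$ by $\eta$ in front of it gives an error of relative size $O_\delta(\tau)$. The terms containing derivatives of $b$ have norm $O_\delta(\tau)$. They occur only where $N'\ge4$, and there $A_0\succeq I/8$. Together with (7), these estimates give

$$A\succeq\big(1-C\gamma-C_\delta\sqrt\tau\big)A_0+\frac{\eta b}rP\big(\nabla^2\Psi+\gamma\Pi\big)P,\tag{8}$$

where the constant multiplying $\gamma$ is absolute. The last matrix is positive semidefinite by (6). Fix $\gamma$ so that $C\gamma<1$ and $(1-C\gamma)^d\ge3/4$. Since $|N|\ge1/2$ here, the first claim follows for small $\tau$.

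On $\mathcal P$ we have $b=1$ and $\langle\theta,\nabla\Psi\rangle=\tau\langle y,\nabla\Psi\rangle=O(\tau)$. So (7) yields $\eta=\eta_0+O(\tau^2)$ and $T=N\theta-\tau\eta_0\nabla\Psi+O(\tau^2)$. In particular,

$$\|T\|=|N|+O(\tau^2),\qquad\Pi T=-\tau\big(|N|y+\eta_0\nabla\Psi\big)+O(\tau^2).$$

Since $1\le|N|\le1+\tau/4$, we get $\big|\|T\|-1\big|\le\tau$.

If $\|y\|\ge\varepsilon$, then (6) gives $\|\Pi T\|\ge20\tau$, so $T(x)\in F$ by (5). If $\|y\|<\varepsilon$, then $\nabla^2\Psi\succeq(c/\varepsilon)\Pi$ and $P\Pi P\succeq\langle\theta,e\rangle^2P\succeq P/2$. In this case (8) gives $J\ge c\tau/\varepsilon^{d-1}\ge c\tau/\varepsilon$. ∎

The function $h$ is now defined everywhere. It is positive and $C^\infty$, its Hessian is positive definite at every point, and it is quadratic for $r\ge5$. Hence it is smooth and strongly convex, and its minimizer is $0$.

The function is radial near $r=4$, and $N(4)=0$. So every point of $F$ reaches the origin in two steps.

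### B.4 The surviving set is null

Let $S$ be the Borel set of points that never reach the origin. Then $T(S)\subset S$, and $S$ avoids both $F$ and the sphere $r=4$.

**Change of variables.** On $\{r>4\}$, the map $T$ is injective. On $\Omega=\{0<r<4\}$ we have $A\succeq0$, so $\det DT$ does not change sign there. Outside a compact subset of $\Omega$, the map $T$ equals $N(r)\theta$, and this radial map is a homeomorphism from $\Omega$ onto $\mathbb R^d\setminus\{0\}$.

Thus $T|_\Omega$ has Brouwer degree $\pm1$ at every nonzero point, and each nonzero regular value has exactly one preimage in $\Omega$. Sard's theorem and the area formula now give the following rule. If $X$ is a shell contained in $\Omega$ or in $\{r>4\}$, and $W,\widetilde W\ge0$ are Borel, then

$$W\le J\cdot(\widetilde W\circ T)\ \text{ on }S\cap X\quad\Longrightarrow\quad\int_{S\cap X}W\,d\nu\le\int_{S\cap T(X)}\widetilde W\,d\nu.\tag{9}$$

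We apply it to four finite quantities, whose domains together cover $S$:

$$M_{\rm in}=\int_{S\cap\{r<r_\tau\}}\omega_{3/2}(r)\,d\nu,\qquad M_{\rm out}=\int_{S\cap\{r\ge2\}}\omega_{3/2}(r)\,d\nu,$$

$$M_{\mathcal P}=\nu(S\cap\mathcal P),\qquad M_{\mathcal B}=\int_{S\cap\mathcal B}\omega_2(r-4)\,d\nu.$$

**The outer region.** The shell $\{4+2\delta<r\le5\}$ is mapped into $\mathcal P$ with $J\ge c_\delta$. Hence

$$\nu\big(S\cap\{4+2\delta<r\le5\}\big)\le C_\delta M_{\mathcal P}.\tag{10}$$

Points with $r>5$ are halved until their radius lies in $(5/2,5]$. On that interval, $\sum_{k\ge0}2^k\omega_{3/2}(2^kr)\le C$. Therefore

$$M_{\rm out}\le C\,\nu\big(S\cap\{2\le r\le5\}\big)\le CM_{\mathcal B}+C_\delta M_{\mathcal P}.\tag{11}$$

**The inner region.** On $S\cap\{r\le1.3\}$, we have $\|T\|\ge3$ and

$$\omega_{3/2}(r)\le CJ\cdot\Big(\omega_{3/2}(\|T\|)+\omega_2(\|T\|-4)\,\mathbf 1_{\|T\|\le5}\Big).$$

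On $U$, this follows from Lemma 4. Near the origin, it follows from $\|T\|\sim1/(2r)$ and $J\sim1/(2r^2)$. On the rest, it holds by compactness, because the map is fixed and $N'>0$. So (9), (10) and (11) bound the contribution of $\{r\le1.3\}$ to $M_{\rm in}$ by $CM_{\mathcal B}+C_\delta M_{\mathcal P}$.

On $\mathcal L$, Lemma 5 gives $J\ge5$ and $1/2\le\|T\|\le7/2$. Hence

$$\nu(S\cap\mathcal L)\le\tfrac15\Big(\nu\big(S\cap\{1/2\le r\le1.3\}\big)+\nu(S\cap\mathcal L)+M_{\mathcal P}\Big).$$

Moving the middle term to the left and adding the two contributions gives

$$M_{\rm in}\le CM_{\mathcal B}+C_\delta M_{\mathcal P}.\tag{12}$$

**The shell $\mathcal B$.** On $S\cap\mathcal B$, we have $r-4=\delta N$ and $J\ge1/(2\delta)$. For small $\tau$, we also have $\|T\|\le\min(2,2|N|)$. Thus

$$\frac{\omega_2(r-4)}J\le\frac2{|N|\big(3+\log\frac1\delta+\log\frac1{|N|}\big)^2}\le\frac{C\,\omega_{3/2}(\|T\|)}{\sqrt{\log(1/\delta)}}.$$

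The last step uses $|N|\le2$: the expression in parentheses is at least $\log(1/\delta)$, and also at least $c\,(3+|\log|N||)$. Applying (9) on each side of $r=4$ gives

$$M_{\mathcal B}\le\frac C{\sqrt{\log(1/\delta)}}\,(M_{\rm in}+M_{\mathcal P}).\tag{13}$$

The constants $C$ in (12) and (13) do not depend on the parameters. Fix $\delta$ so small that substituting (13) into (12) gives $M_{\rm in}\le\frac12M_{\rm in}+C_\delta M_{\mathcal P}$. Then fix $\tau$ small enough for all the preceding estimates. For every $\varepsilon\in(0,1]$, we obtain

$$M_{\rm in}+M_{\mathcal B}+M_{\rm out}\le C_\delta M_{\mathcal P}.\tag{14}$$

**The shell $\mathcal P$.** A point of $S\cap\mathcal P$ is not mapped into $F$. By Lemma 5, it has $J\ge c\tau/\varepsilon$ and lands within $\tau$ of the unit sphere. So (9) and (14) give

$$M_{\mathcal P}\le\frac{C\varepsilon}\tau M_{\rm in}\le\frac{C_\delta\,\varepsilon}\tau M_{\mathcal P}.$$

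Choose $\varepsilon$ so that the last coefficient is less than one. Then $M_{\mathcal P}=0$, and (14) shows that $S$ is null.

**An open set of full measure.** Let $\mathcal O$ be the set of points whose trajectory enters the interior of $F$. It is open, because $T$ is continuous away from the origin. All its points reach the minimizer.

Any other terminating trajectory meets the null set $Z=\partial F\cup\{r=4\}\cup\{0\}$. Before it first does so, it visits only points where $DT$ is invertible. By Lemma 2 and induction, the initializations of these trajectories form a null set. Hence the complement of $\mathcal O$ is null. ∎
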